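# Ancilla-Free Classical Shadows With Local Noise: Optimal Overhead and a Sharp Multi-Copy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koh and Grewal analyzed classical shadows when a known noise channel acts between an ideal unitary and the measurement. For independent single-qubit noise, their bound for observables of bounded Hilbert–Schmidt norm grows exponentially with the number $n$ of qubits. We determine how far it can be improved when the unitary may act on several copies of the state, with no ancillas and no reuse of measured qubits. The noise is any fixed single-qubit channel that leaves the measurement neither perfect nor useless.

Suppose that $M$ observables of Hilbert–Schmidt norm at most one, revealed after the measurements, must be estimated to error $\varepsilon\le1/6$, and that $L=\log(2M)/\varepsilon^2\le2^{n/4}$. For pure states, the optimal sample complexity is $\Theta(nL/\log(nL))$. For fixed $\varepsilon$, the same holds for mixed states.

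For mixed states and fixed $\varepsilon$ and $M$, we also find a sharp threshold in the number $k$ of copies processed together, at $k_*=\frac{1-\eta}{\sqrt2\,\varepsilon\eta}\frac{n}{\log n}$. Here $\eta$ is the strong data-processing constant of the noisy measurement. The sample complexity is $2^{\Theta(n/\log k)}$ for $2\le k\le(1-\xi)k_*$ and $\Theta(n/\log n)$ for $k\ge(1+\xi)k_*$, for every fixed $\xi\in(0,1)$. All lower bounds allow adaptivity.

## 1 Introduction

The classical shadows protocol of Huang, Kueng, and Preskill [1] measures an unknown $n$-qubit state before the observables of interest are known. For observables of bounded Hilbert–Schmidt norm, the number of copies it needs does not depend on $n$. This guarantee requires reading $n$ bits without error, and under a constant error rate per qubit such a reading is exponentially unlikely. We ask how much of the resulting cost is forced by the noise itself.

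Throughout, $d=2^n$ and $\log$ is to base two.

### 1.1 Main Ideas

#### 1.1.1 Review of Noisy Classical Shadows

In the measurement primitive of Koh and Grewal [2], one applies a unitary, a known channel acts, and all qubits are measured in the computational basis. Suppose that the channel is $\mathcal E^{\otimes n}$ and $\operatorname{tr}(O_i^2)\le1$. Their Clifford protocol then estimates $\operatorname{tr}(O_1\rho),\dots,\operatorname{tr}(O_M\rho)$ to error $\varepsilon$, with constant probability, from

$$
O\!\left(\frac{(2^n-1)^2}{(\beta_1^n-1)^2}\,L\right)\ \text{copies},\qquad L=\frac{\log(2M)}{\varepsilon^2},\qquad \beta_1=\sum_{b=0}^1\langle b|\mathcal E(|b\rangle\!\langle b|)|b\rangle .
$$

The factor multiplying $L$ is exponential in $n$ unless $\beta_1=2$.

A supply of clean ancillas would remove this factor, since the outcome could be encoded in a classical code before it is read. The primitive of [2] provides no ancillas. However, the experimenter does hold other copies of $\rho$, and we study what they are worth.

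#### 1.1.2 Our Contributions

We keep the noise model and let the unitary act on $k$ copies at once. The noise $\mathcal E$ is fixed and known, and it leaves the measurement neither perfect nor useless. There are no ancillas, measured qubits are discarded, and the observables satisfy $\operatorname{tr}(O_i^2)\le1$. A bound $\operatorname{tr}(O_i^2)\le B$ is covered by replacing $\varepsilon$ with $\varepsilon/\sqrt B$.

**Theorem 1.1** (Informal version of Theorem 5.2). *Let $\varepsilon\le1/6$ and $L\le2^{n/4}$. With no limit on $k$, the optimal sample complexity for pure states is*

$$\Theta\!\left(\frac{n}{\log(nL)}\,L\right).$$

*For fixed $\varepsilon$, the same holds for arbitrary states.*

Thus the exponential overhead can be reduced to $n/\log(nL)$, and no further. The next result locates the value of $k$ at which this happens. It involves two contraction coefficients of the noisy measurement: $\eta$ for relative entropy and $\lambda$ for the $\chi^2$-divergence. For depolarizing noise with parameter $f$, both equal $f^2$.

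**Theorem 1.2** (Informal version of Theorems 5.4 and 5.5). *Fix $\varepsilon<1/\sqrt2$, $M$, and $\xi\in(0,1)$, and let $k_*=\frac{1-\eta}{\sqrt2\,\varepsilon\eta}\frac n{\log n}$. For arbitrary states, the optimal sample complexity with at most $k$ copies at a time is*

$$
2^{\Theta(n/\log k)}\quad\text{if }2\le k\le(1-\xi)k_*,\qquad\qquad \Theta(n/\log n)\quad\text{if }k\ge(1+\xi)k_*.
$$

*If $k\to\infty$ and $k=o(n/\log^2n)$, it is $\lambda^{-(2+o(1))n/\log k}$.*

The upper bounds use the extra copies in two ways.

- **Below the threshold**, they only supply room. A Hamming code rewrites one copy as a superposition of strings of weight about $n/\log k$, and such superpositions lose less to the noise.
- **Above the threshold**, they supply purity. Compressing $k$ identical pure states frees about $k\log k$ qubits. About $\frac{1-\eta}{\eta}n$ clean qubits then suffice to carry $n$ bits through the detector. For mixed states, only a fraction $\sqrt2\varepsilon$ of the copies can be relied on for compression.

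The main tool for the lower bounds is a hypercontractive inequality for matrix-valued functions (Proposition 4.3). It has an additive defect that is exponentially small in the inverse of one of its exponents. In exchange, it attains the constant $\eta$ arbitrarily closely and survives feedback from earlier outcomes.

Our results concern sample complexity only. We do not claim efficient circuits or efficient post-processing.

### 1.2 Related Work

#### 1.2.1 Classical Shadows With Noise

Chen et al. [3] calibrate unknown noise, and Nguyen [4] treats noisy readout for single-qubit measurements. Hingane and Koh [5] recently extended [2] to real Clifford ensembles. Their bound has the same exponential factor, and they prove no lower bound.

Lower bounds are known when noise acts on the copies before processing [6] or inside the circuit [7]. In our model the noise comes after the unitary, so those bounds do not apply. To our knowledge, no subexponential ancilla-free protocol, and no matching lower bound, was known in this model.

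#### 1.2.2 Preprocessing Before a Noisy Measurement

Imperfect detectors can be improved using clean ancillas [8]. The closest work to ours is in metrology. Len et al. [9] and Zhou, Michalakis, and Gefen [10] show that global control of many probes can asymptotically recover the noiseless Fisher information. There the probe dimension is fixed, and the control may depend on an approximate value of the parameter. Here the state is entirely unknown, and the question is how the number of copies grows with $n$.

Obtaining clean qubits by compression is the idea behind universal compression [11] and algorithmic cooling [12].

#### 1.2.3 Hypercontractivity

The connection between hypercontractivity and strong data processing is due to Ahlswede and Gács [13]; see also [14]. Matrix-valued and completely bounded versions appear in [15, 16, 17]. Bardet and Rouzé [18] showed that a defect cannot in general be avoided in the completely bounded setting. Our proof combines an interpolation argument of Beigi [19], Frenkel's integral formula [20], and the Nussbaum–Szkoła distributions [21]. Frenkel's formula was applied to contraction coefficients in [22].

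## 2 Mathematical Preliminaries

We write $\|\cdot\|_p$ for Schatten norms. For a random matrix $A$, we set $\|A\|_{L_p}=(\mathbb E\operatorname{tr}|A|^p)^{1/p}$. For positive matrices,

$$\mathsf D(A\|B)=\operatorname{tr}A(\ln A-\ln B)-\operatorname{tr}A+\operatorname{tr}B,$$

and the scalar case is $\phi(z)=\mathsf D(z\|1)=z\ln z-z+1$. The symmetric subspace of $(\mathbb C^d)^{\otimes j}$ is $\mathrm{Sym}^j$. Its dimension is $d_j=\binom{d+j-1}{j}\ge d^j/j!$. We write $\psi$ for $|\psi\rangle\!\langle\psi|$.

### 2.1 The Noisy Detector

Applying a single-qubit channel $\mathcal E$ and then measuring gives the POVM $E_y=\mathcal E^*(|y\rangle\!\langle y|)$, where $y\in\{0,1\}$. We assume throughout that $\mathcal E$ is **nondegenerate**, meaning that $E_0$ is neither a multiple of the identity nor a rank-one projector.

The two POVM elements commute. After absorbing a fixed rotation into the preceding unitary, we may write $E_y=\sum_xW(y|x)|x\rangle\!\langle x|$. The detector is therefore an ideal measurement with a hidden outcome $x$, followed by a classical channel $W$.

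Let $X$ have the uniform law $\mu$ on $\{0,1\}$, let $Y\sim W(\cdot|X)$, and let $\nu$ be the law of $Y$. Put $\theta_y=\mathbb E[(-1)^X\mid Y=y]$, so that $\mathbb E\theta_Y=0$. Define

$$
\lambda=\mathbb E\,\theta_Y^2,\qquad
\eta=\sup_{P\ne\mu}\frac{\mathsf D(PW\|\nu)}{\mathsf D(P\|\mu)}
=\sup_{0<|u|\le1}\frac{\mathbb E\,\phi(1+u\theta_Y)}{\mathbb E\,\phi(1+u(-1)^X)} .
\tag{1}
$$

Letting $u\to0$ gives $\lambda\le\eta$. Convexity gives $\phi(1+u\theta)\le|\theta|\,\phi(1+u\operatorname{sgn}\theta)$, and hence $\eta\le\mathbb E|\theta_Y|=|W(0|0)-W(0|1)|$. Nondegeneracy thus implies $0<\lambda\le\eta<1$.

### 2.2 Protocols

**Definition 2.1** (protocols). A *sequential protocol* on $N$ copies starts with $\rho^{\otimes N}$ and no other qubits. It repeatedly applies a unitary to the unmeasured qubits, measures one of them with the noisy detector, and discards that qubit.

A *$k$-copy protocol* is the special case that works in rounds. Each round takes at most $k$ fresh copies, applies one unitary, and measures all of their qubits with the noisy detector.

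In both cases, all choices may depend on classical randomness and on earlier outcomes.

**Definition 2.2** (sample complexity). A protocol *succeeds* if the following holds for every state $\rho$ and all observables $O_1,\dots,O_M$ with $\operatorname{tr}(O_i^2)\le1$. Given the observables only after its last measurement, it estimates all $\operatorname{tr}(O_i\rho)$ to within $\varepsilon$ with probability at least $2/3$.

We write $N_k$ and $N_\infty$ for the least number of copies with which a $k$-copy or a sequential protocol succeeds. We write $N_\infty^{\rm pure}$ when only pure states are considered.

### 2.3 Standard Facts

**Fact 2.3** ([1]). Given unbiased estimators of variance at most $v\ge1$, the median of means of $O(vL)$ samples gives $M$ estimates that are all $\varepsilon$-accurate with probability at least $0.9$. A noiseless snapshot, meaning a random Clifford unitary together with its ideal measurement outcome, gives $v=3$.

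**Fact 2.4.** We use the following matrix inequalities.

1. (Araki–Lieb–Thirring.) $\operatorname{tr}(BAB)^q\le\operatorname{tr}(A^qB^{2q})$ for $A,B\ge0$ and $q\ge1$.
2. ([23].) For density matrices $\rho,\sigma$ and $p>1$, we have $\ln\|\sigma^{\frac{1-p}{2p}}\rho\,\sigma^{\frac{1-p}{2p}}\|_p\ge\frac{p-1}{p}\mathsf D(\rho\|\sigma)$.
3. (Three lines; see [19].) Let $\Phi$ be a bounded analytic matrix function on $0\le\operatorname{Re}z\le1$. If $\|\Phi\|_\infty\le1$ on the left edge and $\|\Phi\|_2\le1$ on the right edge, then $\|\Phi(t)\|_{2/t}\le1$ for $0<t<1$.
4. ([20].) For $A,B>0$, we have $\mathsf D(A\|B)=\int_{\mathbb R}\frac{\operatorname{tr}((1-t)A+tB)_-}{|t|(t-1)^2}\,dt$, where $(\cdot)_-\ge0$ is the negative part.
5. ([15].) For a matrix-valued function $F$ on $\{0,1\}^m$ and $1\le p\le2$, the Fourier coefficients satisfy $\sum_{A\subseteq[m]}(p-1)^{|A|}\|\hat F(A)\|_p^2\le\|F\|_{L_p}^2$.

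## 3 Protocols on Several Copies

### 3.1 Using the Other Copies as Room

**Proposition 3.1.** *Let $n,k\ge2$. There is a single round on $k$ copies that gives, for every observable $O$, an unbiased estimator of $\operatorname{tr}(O\rho)$ with variance at most $5\lambda^{-2\lceil n/\log k\rceil}\operatorname{tr}(O^2)$.*

*Proof.* Put $m=kn$ and $r=\lfloor\log k\rfloor+1$. Split $n$ coordinates into $t=\lceil n/r\rceil\le\lceil n/\log k\rceil$ groups, each of some size $r'\le r$. Since $2^{r'}-1\le kr'$, each group has a binary $r'\times kr'$ matrix whose columns include all nonzero vectors. Let $H$ be the direct sum of these matrices. Every $i\in\mathbb F_2^n$ equals $He_i$ for some $e_i\in\mathbb F_2^m$ of weight at most $t$.

Apply a random Clifford unitary $C$ to the first copy. Apply random Pauli operators to the other copies, which makes them maximally mixed. Label the basis of those copies by $c\in\ker H$, and apply the permutation $|i\rangle|c\rangle\mapsto|e_i+c\rangle$. Finally, apply a Hadamard gate to every qubit.

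For every $c$, the hidden outcome $x$ has probability

$$2^{-m}d\,\langle v_x|C\rho C^\dagger|v_x\rangle,\qquad |v_x\rangle=d^{-1/2}\sum_i(-1)^{x\cdot e_i}|i\rangle .$$

The observed outcome $y$ therefore has probability $\nu^m(y)\,d\operatorname{tr}(\sigma_yC\rho C^\dagger)$. Here $\sigma_y=\mathbb E[\,|v_X\rangle\!\langle v_X|\mid Y=y]$ is the density matrix with entries

$$(\sigma_y)_{ii'}=\frac1d\prod_{l\in\operatorname{supp}(e_i+e_{i'})}\theta_{y_l}.$$

Let a subscript $0$ denote the traceless part, and put $A=C^\dagger(\sigma_y)_0C$. Then

$$
\kappa:=\mathbb E_{\nu^m}\operatorname{tr}A^2=d^{-2}\sum_{i\ne i'}\lambda^{|e_i+e_{i'}|}\ge\tfrac34\lambda^{2t}.
$$

We use the frame estimator for this measurement (compare [24]),

$$\hat o=\frac{\operatorname{tr}O}{d}+\frac{d^2-1}{d\kappa}\operatorname{tr}(AO_0).$$

The pair $(C,y)$ has density $1+d\operatorname{tr}(A\rho_0)$ relative to a uniform $C$ and an independent $y\sim\nu^m$. The Clifford group is a 3-design [25]. So for traceless $P,Q$, the Haar moment formulas give $\mathbb E_C\operatorname{tr}(AP)=0$ and

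$$
\mathbb E_C\operatorname{tr}(AP)\operatorname{tr}(AQ)=\frac{\operatorname{tr}A^2\operatorname{tr}(PQ)}{d^2-1},\qquad
\mathbb E_C\operatorname{tr}(AP)^2\operatorname{tr}(AQ)=\frac{2d\operatorname{tr}A^3\operatorname{tr}(P^2Q)}{(d^2-1)(d^2-4)}.
$$

It follows that $\hat o$ is unbiased. Since $|\operatorname{tr}A^3|\le\operatorname{tr}A^2$ and $\|\rho_0\|_\infty\le1$,

$$
\operatorname{Var}\hat o\le\Big(1+\frac{2(d^2-1)}{d^2-4}\Big)\frac{\operatorname{tr}O^2}{\kappa}\le5\lambda^{-2t}\operatorname{tr}O^2 .\qquad\blacksquare
$$

### 3.2 Using the Other Copies as a Source of Purity

Call a state **$(R,w)$-heavy** if its $R$ largest eigenvalues sum to at least $w$. Pure states are $(1,1)$-heavy. For states that are not heavy, no measurement is needed.

**Claim 3.2.** *For each $O$ with $\operatorname{tr}O^2\le1$, there is a number that lies within $w/\sqrt2+R^{-1/2}$ of $\operatorname{tr}(O\rho)$ for every $\rho$ that is not $(R,w)$-heavy.*

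*Proof.* Let $o_+$ and $o_-$ be the operator norms of the positive and negative parts of $O$. Then $o_++o_-\le\sqrt2$. The top $R$ eigenvectors of $\rho$ contribute a value in $[-wo_-,wo_+]$ to $\operatorname{tr}(O\rho)$. The rest of $\rho$ has Hilbert–Schmidt norm at most $R^{-1/2}$. Take the midpoint of the interval. $\blacksquare$

For heavy states we use the following code. Its proof, a version of Feinstein's greedy argument, is in Appendix A.1.

**Lemma 3.3.** *Fix $\xi>0$, and put $a=\lceil(1+\xi)\frac{1-\eta}{\eta}t\rceil$. There is a constant $C$ such that the following holds for all large $t$ and all $m\ge Ct$. There are disjoint sets $A_1,\dots,A_{2^t}\subseteq\{0,1\}^m$, each of size $2^{m-t-a}$, and disjoint sets $B_1,\dots,B_{2^t}\subseteq\{0,1\}^m$, such that*

$$
W^m(B_i|x)\ge1-o(1)\quad\text{for all }x\in A_i,\qquad\qquad \nu^m\Big(\bigcup_iB_i\Big)=o(1).
$$

*The $o(1)$ terms are uniform as $t\to\infty$.*

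**Proposition 3.4.** *Fix $\xi>0$, $w\in(0,1]$, and $R\ge1$. There is a constant $C$ such that the following holds whenever $T\ge1$,*

$$CT\le s\le d,\qquad\text{and}\qquad ws\log s\ge(1+\xi)\frac{1-\eta}{\eta}\,Tn .$$

*One round on $T+s$ copies simulates the following experiment, up to total variation distance $o(1)$ as $n\to\infty$. With some probability $\pi(\rho)$, output $T$ noiseless snapshots of $\rho$; otherwise output $\bot$. Moreover, $\pi(\rho)=1-o(1)$ for $(R,w)$-heavy $\rho$.*

*Proof.* Choose $w'<w$ with $(1+\xi)w'/w>1+\xi/2$, and let $u=\lfloor w's\rfloor$. Let $\mathcal V\subseteq(\mathbb C^d)^{\otimes s}$ be the span of all product vectors in which some $u$ factors take at most $R$ distinct values.

To bound its dimension, choose the $u$ positions and split them into classes of sizes $u_1,\dots,u_R$. Each class contributes a symmetric subspace of dimension at most $(2d)^{u_l}/u_l!$. Since $u!/\prod_lu_l!\le R^u$,

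$$
\dim\mathcal V\le2^sR^u\cdot\frac{(2d)^uR^u}{u!}\cdot d^{s-u}\le\frac{(4R^2)^s}{u!}\,d^s .
$$

The hypotheses force $s\to\infty$, so the right side is $d^s\,2^{-(1-o(1))w's\log s}$.

Apply Lemma 3.3 with $\xi/2$, $t=Tn$, and $m=(T+s)n$. For large $n$ we have $\dim\mathcal V\le2^{sn-a}$. Enlarge $\mathcal V$ to have exactly this dimension, and let $\pi(\rho)$ be the weight of $\rho^{\otimes s}$ on it. The state $\rho^{\otimes s}$ is a mixture of products of eigenvectors. If $\rho$ is heavy, then with probability $1-o(1)$ at least $u$ factors come from the top $R$ eigenvectors. Thus $\pi(\rho)=1-o(1)$.

The round consists of three unitaries.

1. Apply independent random Clifford unitaries to the first $T$ copies.
2. Apply a unitary that maps $|i\rangle\otimes\mathcal V$ onto $\operatorname{span}\{|x\rangle:x\in A_i\}$, for each $i\in\{0,1\}^{Tn}$.
3. Apply a uniformly random permutation of $\{0,1\}^m$ that preserves each $A_i$.

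If the observed string lies in $B_i$, output $i$ together with the Clifford unitaries. If it lies in no $B_i$, output $\bot$.

Let $p_i$ be the probability of $i$ in the noiseless experiment. With probability $\pi(\rho)p_i$, the hidden outcome is uniform on $A_i$, and $i$ is then decoded with probability $1-o(1)$. With probability $1-\pi(\rho)$, the hidden outcome is uniform on the complement of $\bigcup_iA_i$. This complement has density at least $1/2$, so the output is then $\bot$ with probability at least $1-2\nu^m(\bigcup_iB_i)$. $\blacksquare$

## 4 What a Noisy Measurement Can Reveal

### 4.1 A Hypercontractive Inequality With a Small Defect

We need two lemmas, whose proofs are deferred to Appendix A.2.

**Lemma 4.1.** *Let $B$ be a positive definite random matrix on a finite probability space, with mean $\bar B$. For every density matrix $\gamma>0$ and every $0<t<1$,*

$$\|\gamma^{t/2}\bar B^{-t/2}B^t\bar B^{-t/2}\gamma^{t/2}\|_{L_{1/t}}\le1.$$

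**Lemma 4.2.** *Let $\omega(0),\omega(1)>0$ have mean $\gamma$, and put $\omega'(y)=\mathbb E[\omega(X)\mid Y=y]$. Then $\mathbb E\,\mathsf D(\omega'(Y)\|\gamma)\le\eta\,\mathbb E\,\mathsf D(\omega(X)\|\gamma)$.*

For $\tau\in(\eta,1)$, set

$$
b=\min\{2,\sqrt{\tau/\eta}\}>1,\qquad\delta(h)=2b^{\,2-1/h}.
$$

**Proposition 4.3.** *Let $0<h\le1-1/b$ and $\alpha=1-\tau h$. For all positive semidefinite matrices $A(0),A(1),B(0),B(1)$ of any common size,*

$$
\mathbb E\operatorname{tr}\big[A(X)^{\alpha}B(Y)^h\big]\le e^{\delta(h)}\operatorname{tr}\big[\bar A^{\alpha}\bar B^h\big],
$$

*where $\bar A=\mathbb EA(X)$ and $\bar B=\mathbb EB(Y)$.*

*Proof.* By continuity and homogeneity, assume that the matrices are positive definite and that $\operatorname{tr}(\bar A^\alpha\bar B^h)=1$. Write $\bar B^{h/2}\bar A^{\alpha/2}=\zeta^{1/2}V$, where $\zeta$ is a density matrix and $V$ is unitary. Define

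$$
c\,\omega(x)=\bar B^{h/2}A(x)^\alpha\bar B^{h/2},
$$

with $c>0$ chosen so that $\gamma=\mathbb E\,\omega(X)$ has trace one. Let $\mathsf D_X=\mathbb E\,\mathsf D(\omega(X)\|\gamma)$ and $\mathsf D_Y=\mathbb E\,\mathsf D(\omega'(Y)\|\gamma)$.

*Step 1: bounding $c$.* We have

$$
c\,\zeta^{-\tau h/2}\omega(x)\zeta^{-\tau h/2}=\zeta^{\alpha/2}V\bar A^{-\alpha/2}A(x)^\alpha\bar A^{-\alpha/2}V^\dagger\zeta^{\alpha/2}.
$$

By Lemma 4.1 with the density matrix $V^\dagger\zeta V$, this has $L_{1/\alpha}$ norm at most one. Apply Fact 2.4(2), with $p=1/\alpha$, to $\bigoplus_x\frac12\omega(x)$ and $\bigoplus_x\frac12\zeta$. Their relative entropy is $\mathsf D_X+\mathsf D(\gamma\|\zeta)\ge\mathsf D_X$. Hence

$$c\le e^{-\tau h\mathsf D_X}.\tag{2}$$

*Step 2: reducing to scalars.* Let $q=1/(1-h)$, so that $q\le b\le2$ and $qh=q-1$. By Hölder's inequality, Lemma 4.1, and Fact 2.4(1),

$$
\begin{aligned}
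\mathbb E\operatorname{tr}[A(X)^\alpha B(Y)^h]&=c\,\mathbb E\operatorname{tr}[\omega'(Y)\bar B^{-h/2}B(Y)^h\bar B^{-h/2}]\\
&\le c\,\|\gamma^{-h/2}\omega'(Y)\gamma^{-h/2}\|_{L_q}\\
&\le c\,\big(\mathbb E\operatorname{tr}[\omega'(Y)^q\gamma^{1-q}]\big)^{1/q}.
\end{aligned}\tag{3}
$$

Let $(a_{yi},u_{yi})$ and $(g_j,v_j)$ be the eigenpairs of $\omega'(y)$ and $\gamma$. Let $Z$ take the value $a_{yi}/g_j$ with probability $\nu(y)g_j|\langle u_{yi}|v_j\rangle|^2$. The last expectation in (3) is $\mathbb EZ^q$. Moreover,

$$
\mathbb EZ=1,\qquad\mathbb E\phi(Z)=\mathsf D_Y,\qquad\mathbb EZ^2=\mathbb E\operatorname{tr}[\omega'(Y)^2\gamma^{-1}]\le2,
$$

where the last bound holds because $\omega'(y)\le2\gamma$.

*Step 3: the scalar estimate.* Put $z_0=b^{1/(q-1)}$. On $[0,z_0]$,

$$z^q-1-q(z-1)\le q(q-1)b\,\phi(z).$$

Indeed, both sides vanish to first order at $z=1$, and their second derivatives obey the same inequality. For $z>z_0$, the left side is at most $z^q\le z_0^{q-2}z^2=b^{2-1/h}z^2$. Therefore $\mathbb EZ^q\le1+q(q-1)b\,\mathsf D_Y+\delta(h)$. By Lemma 4.2,

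$$
\tfrac1q\ln\mathbb EZ^q\le qhb\,\mathsf D_Y+\delta(h)\le b^2\eta h\,\mathsf D_X+\delta(h)\le\tau h\,\mathsf D_X+\delta(h).
$$

Combining this with (2) and (3) proves the proposition. $\blacksquare$

From now on, $(X_i,Y_i)_{i\le m}$ are independent copies of $(X,Y)$, and $\mathbf Y=(Y_1,\dots,Y_m)$. Call a function $F$ of these variables **causal** if, for every $i$, the conditional mean $\mathbb E[F\mid X_{\le i},Y_{\le i}]$ does not depend on $Y_i$.

**Corollary 4.4.** *Let $F$ be a causal $d'\times d'$ matrix function with $0\le F\le K\mathbb I$ and $\mathbb EF=\mathbb I/d'$. Put $G=\mathbb E[F\mid\mathbf Y]$. For $0<h\le1-1/b$,*

$$
\mathbb E\|G\|_\infty\le e^{m\delta(h)}\left(\frac{K^\tau}{(d')^{1-\tau}}\right)^{h}.
$$

*Proof.* Let $B(\mathbf Y)$ be a rank-one projector onto a top eigenvector of $G$. Since $B=B^h$ and $F\le K^{\tau h}F^\alpha$,

$$\mathbb E\|G\|_\infty=\mathbb E\operatorname{tr}(FB)\le K^{\tau h}\,\mathbb E\operatorname{tr}(F^\alpha B^h).$$

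Let $F^{(i)}$ and $B^{(i)}$ be the conditional means given $(X_{\le i},Y_{\le i})$. Given the first $i-1$ pairs, $F^{(i)}$ depends only on $X_i$, and $B^{(i)}$ depends only on $Y_i$. Their means are $F^{(i-1)}$ and $B^{(i-1)}$. Applying Proposition 4.3 for $i=m,\dots,1$ gives

$$
\mathbb E\operatorname{tr}(F^\alpha B^h)\le e^{m\delta(h)}(d')^{-\alpha}\operatorname{tr}\big[(\mathbb EB)^h\big]\le e^{m\delta(h)}(d')^{1-h-\alpha},
$$

because $\mathbb EB$ has trace one. Finally, $1-h-\alpha=-(1-\tau)h$. $\blacksquare$

### 4.2 The Likelihood of a Random State

Consider a sequential protocol on $k$ copies with its randomness fixed, and let $m=kn$. Give it a Haar-random pure state $\psi$ in a set $S$ of $s$ positions, and maximally mixed states in the other positions. Let $Q_\psi(y)$ be the density of the outcome relative to $\nu^m$, and let $\bar Q=\mathbb E_\psi Q_\psi$.

**Lemma 4.5.** *For $1\le j\le s$, there are causal functions $F_j\ge0$ acting on $\mathrm{Sym}^j$ with $\mathbb EF_j=\mathbb I/d_j$ and $\operatorname{tr}F_j\le s!$. For a single round, they depend only on the hidden outcomes. Put*

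$$G_j=\mathbb E[F_j\mid\mathbf Y],\qquad e_J^2=\sum_{j>J}\binom sj^2\operatorname{tr}G_j^2.$$

*Then, for every outcome $y$ and every integer $J\ge0$,*

$$
\operatorname{tr}G_j=\bar Q,\qquad\operatorname{Var}_\psi Q_\psi\le e_0^2,\qquad(\mathbb E_\psi Q_\psi^2)^{1/2}\le9^J(\bar Q+e_J)+e_J .
$$

*Proof.* Let $U_i$ be the unitary applied at step $i$, which depends on $y_{<i}$. Define $V_0=\mathbb I$ and $V_i=(\langle x_i|\otimes\mathbb I)U_iV_{i-1}$. Then $V_m=\langle u|$ for a unit vector $u$. On an input $\varrho$, the pair $(x,y)$ has probability $W^m(y|x)\langle u|\varrho|u\rangle$. Averaging one step at a time gives

$$\mathbb E\big[\,|u\rangle\!\langle u|\mid X_{\le i},Y_{\le i}\big]=2^{i-m}V_i^\dagger V_i.$$

So $|u\rangle\!\langle u|$ is causal, with mean $\mathbb I/2^m$.

Let $F_s$ be the compression of $\frac{d^s}{d_s}\operatorname{tr}_{S^c}|u\rangle\!\langle u|$ to $\mathrm{Sym}^s$, and let $F_j$ be its $j$-copy marginal. These functions have the stated properties, and

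$$Q_\psi=d_s\operatorname{tr}(G_s\psi^{\otimes s}).$$

In particular, $\bar Q=\operatorname{tr}G_s=\operatorname{tr}G_j$.

Write $|\psi\rangle=g/\|g\|$, where $g$ is a standard complex Gaussian vector, and set $\Gamma(g)=\langle g^{\otimes s}|G_s|g^{\otimes s}\rangle/s!\ge0$. Since $\mathbb E\|g\|^{2s}=s!\,d_s$, we have $Q_\psi=\mathbb E[\Gamma\mid\psi]$. It therefore suffices to bound the moments of $\Gamma$.

We expand $\Gamma$ in Wick-ordered polynomials [26, Chapter 3]. There are $\binom sj^2(s-j)!$ ways to contract $s-j$ factors of $g$ with factors of $\bar g$. Hence

$$
\Gamma=\bar Q+\sum_{j=1}^s\frac1{j!}\binom sj:\!\langle g^{\otimes j}|G_j|g^{\otimes j}\rangle\!:\,.
$$

The terms are orthogonal, and the $j$th has second moment $\binom sj^2\operatorname{tr}G_j^2$. This gives the variance bound.

Let $P$ be the sum of the terms with $j\le J$, including $\bar Q$. Then $\|\Gamma-P\|_{L_2}=e_J$. Since $\Gamma\ge0$, it follows that $\|P\|_{L_1}\le\bar Q+e_J$. The polynomial $P$ has degree at most $2J$, so Gaussian hypercontractivity gives $\|P\|_{L_4}\le3^J\|P\|_{L_2}$ [26, Chapter 5]. By Hölder's inequality, $\|P\|_{L_2}\le9^J\|P\|_{L_1}$. The last bound follows. $\blacksquare$

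We will repeatedly use the inequality

$$
\mathbb E_{\nu^m}\frac{e_J^2}{\bar Q}\le\sum_{j>J}\binom sj^2\,\mathbb E\|G_j\|_\infty ,\tag{4}
$$

which holds because $\operatorname{tr}G_j^2\le\|G_j\|_\infty\bar Q$. Outcomes with $\bar Q=0$ are omitted.

## 5 Sample Complexity

### 5.1 Any Number of Copies at a Time

**Proposition 5.1.** *Let $\psi$ be Haar-random and let $N\le2^{n/2}$. The transcript $\mathsf T$ of any sequential protocol on $\psi^{\otimes N}$ satisfies*

$$I(\psi;\mathsf T)\le C\,\frac{N\log(2N)}{n}+o(1).$$

*The constant $C$, and the $o(1)$ term as $n\to\infty$, depend only on $\mathcal E$.*

*Proof.* The protocol's randomness is independent of $\psi$, so we may fix it. Use Lemma 4.5 with $s=k=N$. Set

$$\tau=\frac{1+\eta}{2},\qquad J=\left\lfloor\frac{4N\log(2N)}{(1-\tau)n}\right\rfloor.$$

For $J<j\le N$, we have

$$N\le jn,\qquad\log N!\le(1-\tau)jn/4,\qquad\log d_j\ge j\log(d/j)\ge jn/2.$$

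Take $h=c/\log n$, with $c>0$ small enough that $\delta(h)\le n^{-2}$ for large $n$. Then $Nn\,\delta(h)\le j$, and Corollary 4.4 gives $\mathbb E\|G_j\|_\infty\le e^j2^{-(1-\tau)hjn/4}$. Since $\binom Nj\le(en)^j$, inequality (4) yields

$$
\mathbb E_{\nu^m}\frac{e_J^2}{\bar Q}\le\sum_{j\ge1}\Big(e^3n^2\,2^{-(1-\tau)cn/(4\log n)}\Big)^j=o(1).
$$

Lemma 4.5 implies

$$\mathbb E_\psi(Q_\psi/\bar Q)^2\le e^{7J}(1+e_J^2/\bar Q^2).$$

For $J=0$ this is the variance bound, and for $J\ge1$ it follows from $8\cdot81^J\le e^{7J}$. By Jensen's inequality, in nats,

$$
I(\psi;\mathsf T)\le\mathbb E_{\nu^m}\Big[\bar Q\ln\mathbb E_\psi(Q_\psi/\bar Q)^2\Big]\le7J+\mathbb E_{\nu^m}\frac{e_J^2}{\bar Q}=7J+o(1).\qquad\blacksquare
$$

**Theorem 5.2.** *Let $\mathcal E$ be nondegenerate, $0<\varepsilon\le1/6$, and $L=\log(2M)/\varepsilon^2\le2^{n/4}$. For sufficiently large $n$,*

$$N_\infty^{\rm pure}=\Theta\!\left(\frac{nL}{\log(nL)}\right),$$

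*with constants depending only on $\mathcal E$. For fixed $\varepsilon$, the same formula holds for $N_\infty$, with constants depending on $\mathcal E$ and $\varepsilon$. A single round attains both upper bounds.*

*Proof. Upper bounds.* Let $T=O(L)$ be the number of noiseless snapshots required by Fact 2.3. For pure states, take $(R,w)=(1,1)$. For mixed states, take $w=\varepsilon$ and choose $R$ so that $w/\sqrt2+R^{-1/2}\le\varepsilon$.

Put $s=\lceil C'nT/\log(nT)\rceil$ for a large constant $C'$. For large $n$, we have $\log(nT)\le n$ and $\sqrt{nT}\le s\le d$. So Proposition 3.4 applies with $\xi=1$. If it returns snapshots, use Fact 2.3. If it returns $\bot$, use Claim 3.2.

For heavy states, $\bot$ has probability $o(1)$. For other states, the answer given on $\bot$ is correct. In both cases, the protocol succeeds with probability at least $0.9-o(1)$.

*Lower bound.* We show that a protocol that succeeds on pure states has $I(\psi;\mathsf T)=\Omega(L)$.

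Let $r=2\lfloor1/(36\varepsilon^2)\rfloor$. Let $g_1,\dots,g_r$ be independent complex Gaussian vectors with covariance $\mathbb I/d$, and let $|\psi\rangle\propto g_1+\dots+g_r$. This state is Haar-random. By the chain rule, some $i>r/2$ satisfies

$$I(g_i;\mathsf T\mid g_{<i})\le2I(\psi;\mathsf T)/r.\tag{5}$$

Generate $g_i$ as $\sigma z_t$. Here $z_1,\dots,z_M$ are independent Gaussian vectors of the same law, and $(\sigma,t)$ is uniform in $\{\pm1\}\times[M]$. Let $v$ be the unit vector along $g_1+\dots+g_{i-1}$, and let $\hat z_l=z_l/\|z_l\|$. Define

$$O_l=\tfrac12\big(|v\rangle\!\langle\hat z_l|+|\hat z_l\rangle\!\langle v|\big),\qquad\text{so that }\operatorname{tr}O_l^2\le1.$$

Consider the vectors $z_1,\dots,z_M$, $(i-1)^{-1/2}\sum_{l<i}g_l$, and, if $i<r$, $(r-i)^{-1/2}\sum_{l>i}g_l$. They are independent and identically distributed. By Bernstein's inequality and a union bound, with probability $1-o(1)$ their Gram matrix is entrywise within $O(\sqrt{(n+\log M)/d})=o(\varepsilon)$ of the identity. On this event,

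$$
\operatorname{tr}(O_l\psi)=\sigma\,\mathbf 1[l=t]\,\frac{\sqrt{i-1}}{r}+o(\varepsilon),\qquad\frac{\sqrt{i-1}}r\ge\frac1{\sqrt{2r}}\ge3\varepsilon .
$$

The estimate of largest absolute value therefore identifies $(\sigma,t)$ with probability at least $0.6$. The observables depend only on $g_{<i}$ and $z=(z_1,\dots,z_M)$. Fano's inequality gives

$$
I(g_i;\mathsf T\mid g_{<i})\ge I(\sigma,t;\mathsf T\mid g_{<i},z)\ge\mathsf D\big(\mathrm{Ber}(0.6)\,\|\,\mathrm{Ber}(\tfrac1{2M})\big)=\Omega(\log(2M)).
$$

Together with (5), this shows that $I(\psi;\mathsf T)=\Omega(L)$.

If $N>nL$, there is nothing to prove. Otherwise $N\le2^{n/2}$ for large $n$, and Proposition 5.1 gives $N\log(2N)=\Omega(nL)$. Hence $N=\Omega(nL/\log(nL))$. The bound for mixed states follows from $N_\infty\ge N_\infty^{\rm pure}$. $\blacksquare$

### 5.2 The Threshold

In this subsection and the next, $M$ and $\varepsilon\in(0,1/\sqrt2)$ are fixed. For $w\in(\sqrt2\varepsilon,1)$, let

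$$\rho_\psi=w\psi+(1-w)\mathbb I/d.$$

For one round on at most $k$ copies of $\rho_\psi$, let $P_\psi$ be the law of the outcome, and let $\bar P=\mathbb E_\psi P_\psi$. Write $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. Let $\Delta_k$ be the supremum of $\mathbb E_\psi H^2(P_\psi,\bar P)$ over all such rounds.

The next lemma is a many-versus-one argument in the style of [27].

**Lemma 5.3.** $N_k=\Omega\big(1/(kn\Delta_k)\big)$.

*Proof.* Let $\mathbf P_\psi$ be the law of the full transcript on $\rho_\psi$. Let $\bar{\mathbf P}$ be its law when each round receives an independent Haar-random $\psi$.

For orthonormal $\psi,\psi'$, the observable $(\psi-\psi')/\sqrt2$ has expectation $w/\sqrt2>\varepsilon$ in $\rho_\psi$ and $-w/\sqrt2$ in $\rho_{\psi'}$. Success therefore requires $\mathrm{TV}(\mathbf P_\psi,\mathbf P_{\psi'})\ge1/3$. Averaging over orthonormal pairs gives $\mathbb E_\psi\mathrm{TV}(\mathbf P_\psi,\bar{\mathbf P})\ge1/6$. By Pinsker's inequality, $\mathbb E_\psi\mathsf D(\bar{\mathbf P}\|\mathbf P_\psi)\ge1/18$.

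In each round, $\bar P\le(d/(1-w))^kP_\psi$. Apply the elementary inequality

$$z^2-1-2\ln z\le\big(2+\max\{0,-2\ln z\}\big)(z-1)^2$$

with $z=\sqrt{P_\psi/\bar P}$. This gives $\mathsf D(\bar P\|P_\psi)\le O(kn)\,H^2(P_\psi,\bar P)$.

There are at most $N_k$ rounds, and under $\bar{\mathbf P}$ the history does not depend on $\psi$. The chain rule yields $1/18\le N_k\cdot O(kn)\Delta_k$. $\blacksquare$

**Theorem 5.4.** *Let $\mathcal E$ be nondegenerate. Fix $M$, $\varepsilon\in(0,1/\sqrt2)$, and $\xi\in(0,1)$, and let*

$$k_*=\frac{1-\eta}{\sqrt2\,\varepsilon\,\eta}\cdot\frac n{\log n}.$$

*As $n\to\infty$, uniformly in $k$:*

1. *if $2\le k\le(1-\xi)k_*$, then $N_k=2^{\Theta(n/\log k)}$;*
2. *if $k\ge(1+\xi)k_*$, then $N_k=\Theta(n/\log n)$.*

*Proof of (1).* Proposition 3.1 and Fact 2.3 give the upper bound.

For the lower bound, note that $k\le n$ for large $n$. We can therefore choose constants $\sqrt2\varepsilon<w<w_1<1$, $\tau\in(\eta,1)$, and $\xi_1\in(0,1)$ such that

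$$w_1k\log k\le a_0:=(1-\xi_1)\frac{1-\tau}{\tau}\,n .$$

The input to a round is a mixture of the inputs in Lemma 4.5, in which each position belongs to $S$ independently with probability $w$. Call $S$ *good* if $|S|\log k\le a_0$. Since $a_0/\log k\ge w_1k$, the multiplicative Chernoff bound shows that $S$ fails to be good with probability $2^{-\Omega(n/\log k)}$.

For good $S$ we have $K=|S|!\le2^{a_0}$. Also $\log d_j\ge j(n-\log k)$. Put $c_1=(1-\tau)\xi_1/2$. For large $n$ and all $1\le j\le|S|$,

$$
\log\frac{K^\tau}{d_j^{1-\tau}}\le(1-\tau)\big[(1-\xi_1)n-j(n-\log k)\big]\le-c_1jn .
$$

Take $h=c/\log k\le c$, where $c\le\min\{1-1/b,\frac12\log b\}$. Then

$$k\,\delta(h)=2^{c/h}\cdot2b^{2-1/h}\le8b^{-1/(2h)}.$$

For a small enough constant $c$, this is at most $(\ln2)c_1h/2$. Corollary 4.4 now gives $\mathbb E\|G_j\|_\infty\le2^{-c_1hjn/2}$. By Lemma 4.5 and (4), for good $S$,

$$
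\mathbb E_\psi\,\mathbb E_{\nu^m}\frac{(Q_\psi-\bar Q)^2}{\bar Q}\le\sum_{j\ge1}\big(k^2\,2^{-c_1cn/(2\log k)}\big)^j=2^{-\Omega(n/\log k)}.
$$

The function $H^2$ is jointly convex, and it is bounded both by $2$ and by the $\chi^2$-divergence. Averaging over $S$ gives $\Delta_k=2^{-\Omega(n/\log k)}$. Lemma 5.3 completes the proof, because $\log(kn)=o(n/\log k)$.

*Proof of (2).* Put $s=\lfloor(1+\xi/2)k_*\rfloor$, so that $s+1\le k$ for large $n$. Choose $w<\sqrt2\varepsilon$ close enough to $\sqrt2\varepsilon$ that, for large $n$,

$$ws\log s\ge(1+\xi/4)\frac{1-\eta}\eta\,n.$$

Choose $R$ with $w/\sqrt2+R^{-1/2}\le\varepsilon$. Run Proposition 3.4 with $T=1$ for the constant number of rounds required by Fact 2.3. If any round returns $\bot$, use Claim 3.2. As in Theorem 5.2, this protocol succeeds, and it uses $O(n/\log n)$ copies.

Conversely, a protocol that uses at most $k_*/2$ copies in total is a $\lfloor k_*/2\rfloor$-copy protocol. By part (1), it cannot succeed. $\blacksquare$

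### 5.3 The Exact Exponent Below the Threshold

We next show that the construction in Proposition 3.1 has the optimal exponent over a wide range of $k$.

**Theorem 5.5.** *Let $\mathcal E$ be nondegenerate, and fix $M$ and $\varepsilon\in(0,1/\sqrt2)$. If $k\to\infty$ and $k=o(n/\log^2n)$, then*

$$N_k=\lambda^{-(2+o(1))\,n/\log k}.$$

*Proof.* The upper bound follows from Proposition 3.1 and Fact 2.3.

For the lower bound, fix $w\in(\sqrt2\varepsilon,1)$ and decompose the input over $S$ as above. The term $S=\emptyset$ shows that $\bar P\ge(1-w)^k\nu^m$. We bound $H^2$ by $\chi^2$, use this inequality in the denominator, and apply convexity and Lemma 4.5 in the numerator. This gives

$$
\Delta_k\le\Big(\frac4{1-w}\Big)^k\sup\,\mathbb E\operatorname{tr}G_j^2,\tag{6}
$$

where the supremum is over rounds, sets $S$, and $1\le j\le|S|$.

Write $F=F_j$ and $K=k!$. The hypothesis on $k$ gives $\log K=o(n/\log k)$. Within one round, $F$ depends only on $x$, so

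$$
G_j(y)=\sum_{A\subseteq[m]}\hat F(A)\prod_{l\in A}\theta_{y_l},\qquad
\mathbb E\operatorname{tr}G_j^2=\sum_A\lambda^{|A|}\|\hat F(A)\|_2^2 .
$$

Fix $\xi\in(0,1)$, and let $\ell=\lfloor(2-\xi)n/\log k\rfloor$. By Parseval's identity, the sets with $|A|>\ell$ contribute at most $\lambda^\ell\,\mathbb E\operatorname{tr}F^2\le K\lambda^\ell$.

For the remaining sets, put $p=1+1/\log k$. Since $\pm\hat F(A)\le\mathbb EF=\mathbb I/d_j$ and $d_j\ge d$, Hölder's inequality gives

$$\|\hat F(A)\|_2^2\le d^{-1/p}\|\hat F(A)\|_p.$$

There are at most $(em/\ell)^\ell\le(ek\log k)^\ell$ such sets, and $\|F\|_{L_p}\le K$. By the Cauchy–Schwarz inequality and Fact 2.4(5),

$$
\sum_{|A|\le\ell}\|\hat F(A)\|_2^2\le d^{-1/p}\,(ek\log^2k)^{\ell/2}\,K=2^{-(\xi/2-o(1))n}.
$$

Substituting both contributions into (6) gives $\Delta_k\le\lambda^{(2-\xi-o(1))n/\log k}$. Apply Lemma 5.3 and let $\xi\to0$. $\blacksquare$

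### 5.4 Examples

We specialize to the two noise models treated in detail in [2].

**Depolarizing channel.** Let $\mathcal E(A)=fA+(1-f)\operatorname{tr}(A)\mathbb I/2$ with $0<f<1$. Then $\theta_y=\pm f$, so $\lambda=f^2$. The second derivatives in $u$ of the numerator and denominator in (1) have ratio $f^2(1-u^2)/(1-f^2u^2)\le f^2$. Hence $\eta=f^2$.

**Amplitude damping channel.** Let $|1\rangle$ survive with probability $0<p<1$. Direct calculation gives $\lambda=p/(2-p)$. As functions of $v=P(1)$, the two divergences in (1) have second derivatives with ratio $p(1-v)/(1-pv)$, which is decreasing. By the monotone form of l'Hôpital's rule, applied twice, the supremum is attained at $v=0$. Hence $\eta=1-\log(2-p)$.

For fixed $\varepsilon$ and $M$, the results compare as follows.

| | Depolarizing | Amplitude damping |
|---|---|---|
| Bound of [2] | $O\big((\tfrac2{1+f})^{2n}\big)$ | $O\big((\tfrac2{1+p})^{2n}\big)$ |
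| $N_k$ for $1\ll k\ll n/\log^2n$ | $f^{-(4+o(1))n/\log k}$ | $(\tfrac{2-p}{p})^{(2+o(1))n/\log k}$ |
| Threshold $k_*$ | $\frac{1-f^2}{f^2}\cdot\frac{n}{\sqrt2\varepsilon\log n}$ | $\frac{\log(2-p)}{1-\log(2-p)}\cdot\frac n{\sqrt2\varepsilon\log n}$ |
| $N_k$ for $k\ge(1+\xi)k_*$ | $\Theta(n/\log n)$ | $\Theta(n/\log n)$ |

## 6 Concluding Remarks and Open Problems

When independent single-qubit noise follows an ideal unitary, the exponential overhead of classical shadows can be removed without ancillas. At fixed accuracy and a fixed number of observables, the optimal overhead is $\Theta(n/\log n)$. Attaining it requires joint control of $(1+o(1))k_*$ copies.

Our results leave the following questions open.

1. **Mixed states at high accuracy.** Theorem 5.2 is tight in $\varepsilon$ for pure states. For mixed states, we have not determined the dependence on $\varepsilon$.
2. **The exponent near the threshold.** For $n/\log^2n\lesssim k\le(1-\xi)k_*$, we know $\log N_k$ only up to constant factors.
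3. **Efficiency.** Can the threshold be attained with polynomial-size circuits and efficient decoding?
4. **Noise inside the circuit.** As in [2], our noise does not depend on the unitary. How much of the improvement survives when the compression step is itself noisy?

## A Deferred Proofs

### A.1 Proof of Lemma 3.3

In this proof, mutual information is measured in bits. We first choose a binary variable $V$ jointly distributed with the uniform bit $X$, with $Y$ obtained from $X$ through $W$.

Take a law $P$ that nearly attains the supremum in (1). Let $V=1$ with a small probability $\epsilon'$. Given $V=1$, let $X\sim P$; given $V=0$, let $X\sim(\mu-\epsilon'P)/(1-\epsilon')$. As $\epsilon'\to0$, the ratio $I(V;Y)/I(V;X)$ tends to $\mathsf D(PW\|\nu)/\mathsf D(P\|\mu)$, as observed in [14].

Since $1+(1+\xi)\frac{1-\eta}\eta>1/\eta$, we can fix $V$ and $\zeta>0$ such that

$$
0<\frac{I(V;X)+\zeta}{I(V;Y)-2\zeta}<1+(1+\xi)\frac{1-\eta}{\eta}.
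$$

Let $\ell=\lceil t/(I(V;Y)-2\zeta)\rceil$, and choose $C$ so that $m\ge\max\{\ell,t+a\}$. Use independent copies of $(V,X,Y)$ on the first $\ell$ coordinates, and independent copies of $(X,Y)$ on the others. Denote the resulting strings by $\mathbf V,\mathbf X,\mathbf Y$. For a string $v$, define

$$
\tilde A_v=\{x:\Pr(x|v)\le2^{t+a-1}\mu^m(x)\},\qquad
\tilde B_v=\{y:\Pr(y|v)\ge2^{t+\ell\zeta}\nu^m(y)\}.
$$

For large $t$,

$$t+a-1\ge\ell(I(V;X)+\zeta),\qquad t+\ell\zeta\le\ell(I(V;Y)-\zeta).$$

By the law of large numbers, $\mathbf X\in\tilde A_{\mathbf V}$ and $\mathbf Y\in\tilde B_{\mathbf V}$ with probability $1-o(1)$. Also $\nu^m(\tilde B_v)\le2^{-t-\ell\zeta}$ for every $v$.

We choose the pairs $(A_i,B_i)$ one at a time, with each $B_i$ contained in some $\tilde B_v$. Let $A$ and $B$ be the unions of the sets chosen so far. Then $\mu^m(A)\le2^{-a}$ and $\nu^m(B)\le2^{-\ell\zeta}$. Hence some $v$ satisfies

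$$
\Pr[\mathbf X\in\tilde A_v\setminus A,\ \mathbf Y\in\tilde B_v\setminus B\mid\mathbf V=v]\ge1-\gamma_t,
$$

where $\gamma_t=o(1)$ does not depend on the step.

Put $B_i=\tilde B_v\setminus B$. Let $A'$ be the set of $x\in\tilde A_v\setminus A$ with $W^m(B_i|x)\ge1-2\gamma_t$. Markov's inequality gives $\Pr(A'|v)\ge1/2$. By the definition of $\tilde A_v$, this implies $\mu^m(A')\ge2^{-t-a}$. Let $A_i$ be any subset of $A'$ of size $2^{m-t-a}$.

After $2^t$ steps, we still have $\nu^m(\bigcup_iB_i)\le2^{-\ell\zeta}=o(1)$. $\blacksquare$

### A.2 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Let $B$ take the value $B_i$ with probability $p_i>0$, and define

$$\Phi(z)=\bigoplus_ip_i^{z/2}B_i^{z/2}\bar B^{-z/2}\gamma^{z/2}.$$

This matrix is unitary when $\operatorname{Re}z=0$. When $\operatorname{Re}z=1$,

$$\|\Phi(z)\|_2^2=\operatorname{tr}\big(\gamma^{\bar z/2}\bar B^{-\bar z/2}\,\bar B\,\bar B^{-z/2}\gamma^{z/2}\big)=\operatorname{tr}\gamma=1.$$

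Fact 2.4(3) gives $\|\Phi(t)^\dagger\Phi(t)\|_{1/t}\le1$, which is the assertion. $\blacksquare$

*Proof of Lemma 4.2.* Write $\omega(x)=\gamma+(-1)^x\Omega$, so that $\omega'(y)=\gamma+\theta_y\Omega$. The function $z\mapsto\operatorname{tr}(\gamma+z\Omega)_-$ is convex and vanishes on $[-1,1]$. Integrating its second derivative twice shows that it equals $\int(1+uz)_-\,d\varkappa(u)$, for some positive measure $\varkappa$ on $0<|u|\le1$.

Apply Fact 2.4(4) to the pair $(\gamma+\theta\Omega,\gamma)$, exchange the integrals, and apply the same fact to the scalars $(1+u\theta,1)$. For $|\theta|\le1$, this gives

$$\mathsf D(\gamma+\theta\Omega\,\|\,\gamma)=\int\phi(1+u\theta)\,d\varkappa(u).$$

Now take $\theta=\theta_Y$ and $\theta=(-1)^X$ in turn, average, and use (1) for each $u$. $\blacksquare$
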